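# An optimal bound on the subspace dimension of quasi-Newton trust region methods for strongly convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang and Yuan proved that the trial steps of quasi-Newton trust region methods lie in the span of the computed gradients. The dimension of this span can increase at every iteration. This paper considers strongly convex functions with Lipschitz gradient and condition number $\kappa$. It is shown that, if the gradient acceptance parameter satisfies $1-\nu^2\le 1/(17\kappa)$, their subspace algorithm uses only $O(\sqrt\kappa\log(2/\varepsilon))$ dimensions before reaching relative accuracy $\varepsilon$. This holds for arbitrary model matrices, and for any number of variables and iterations. It follows from a finer bound in which outlying curvatures enter only logarithmically. That bound is optimal up to an absolute constant when $\varepsilon\le1/16$ and the condition number without the outliers is at least 4. With $\nu=0$, the DFP formula can use $\Omega(\kappa)$ dimensions on a problem where the new bound is $O(\log\kappa)$. When the Hessian is also Lipschitz continuous, an iteration bound independent of the number of variables is given for a BFGS version of the algorithm.

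**Mathematics Subject Classification** 65K05 · 90C53

## 1 Introduction

We are concerned with the problem

$$\min_{x\in\Re^n} f(x), \tag{1}$$

where $f$ is continuously differentiable and $n$ may be very large. At an iterate $x_k$ with gradient $g_k=\nabla f(x_k)$, a quasi-Newton trust region method takes its trial step $s_k$ from the subproblem

$$\min_{s\in\Re^n}\ g_k^Ts+\tfrac12 s^TB_ks\quad\text{s. t. }\|s\|\le\Delta_k, \tag{2}$$

where the norm is Euclidean. Wang and Yuan [23, Theorem 2.1] proved the following. If $B_1=\sigma I$ with $\sigma>0$, the matrices are updated by the PSB formula or a member of the Broyden family, and Eq. (2) is solved exactly, then

$$s_k\in\mathcal G_k=\mathrm{Span}\{g_1,\dots,g_k\}. \tag{3}$$

This led them to an algorithm that keeps an orthonormal basis $Z_k$ and a reduced matrix $\bar B_k$. We state it in a form that leaves the matrices free.

**Algorithm 1 (A Subspace Trust Region Algorithm)**

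*Step 1.* Choose $x_1$ with $g_1\ne0$, $\Delta_1>0$, $\sigma>0$, $0\le\nu<1$, $0\le\tau_0<\tau_1<\tau_2<1$ and $0<c_1\le c_2<1<c_3$. Set $Z_1=[g_1/\|g_1\|]$, $\bar B_1=\sigma$, $k:=1$.

*Step 2.* With $\bar g_k=Z_k^Tg_k$, find an exact or approximate solution $\bar s_k$ of

$$\min\ \bar\phi_k(\bar s)\equiv\bar g_k^T\bar s+\tfrac12\bar s^T\bar B_k\bar s\quad\text{s. t. }\|\bar s\|\le\Delta_k \tag{4}$$

such that $\mathrm{Pred}_k=-\bar\phi_k(\bar s_k)>0$. Let $s_k=Z_k\bar s_k$, $\mathrm{Ared}_k=f(x_k)-f(x_k+s_k)$ and $\eta_k=\mathrm{Ared}_k/\mathrm{Pred}_k$.

*Step 3.* Let $x_{k+1}=x_k+s_k$ if $\eta_k>\tau_0$, and $x_{k+1}=x_k$ otherwise. Stop if $g_{k+1}=0$. Choose

$$\Delta_{k+1}\ \begin{cases}\in[c_1\Delta_k,c_2\Delta_k],&\text{if }\eta_k<\tau_1,\\ =c_3\Delta_k,&\text{if }\eta_k>\tau_2\text{ and }\|s_k\|\ge0.8\Delta_k,\\ =\Delta_k,&\text{otherwise.}\end{cases} \tag{5}$$

*Step 4.* Write $g_{k+1}=u+\rho z$, where $u=Z_kZ_k^Tg_{k+1}$ and $\rho=\|g_{k+1}-u\|$. If

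$$\rho>\nu\|g_{k+1}\|, \tag{6}$$

set $Z_{k+1}=[Z_k,z]$ and $\tilde B_k=\mathrm{diag}(\bar B_k,\sigma)$. Otherwise set $Z_{k+1}=Z_k$ and $\tilde B_k=\bar B_k$.

*Step 5.* Choose a symmetric matrix $\bar B_{k+1}$ of the same order as $\tilde B_k$. Increase $k$ by one and return to Step 2.

Apart from stopping tolerances, Algorithm 2 of [23] is the instance in which Step 5 applies a quasi-Newton formula to $\tilde B_k$ after an accepted step and changes nothing after a rejected one. With $\nu=0$ and exact subproblem solutions, it reproduces the full space method. With $\nu>0$ the iterates may differ from those of that method; their convergence is treated in [23, Theorem 3.1].

Let $S_k=\mathrm{Span}\{Z_k\}$ and $r_k=\dim S_k$. The algorithm stores $O(nr_k)$ numbers, so it is useful only while $r_k\ll n$. This is often observed in [23], but Eq. (3) gives no more than $r_k\le\min\{k,n\}$.

In this paper we bound $r_k$ independently of $k$, $n$ and the matrices. In the simplest case, $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient and minimum value $f^*$, and $\kappa=L/\mu$. If $1-\nu^2\le1/(17\kappa)$, then

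$$f(x_k)-f^*\ge\varepsilon\,(f(x_1)-f^*)\quad\Longrightarrow\quad r_k\le1+20\sqrt\kappa\,\bigl(\log_4(1/\varepsilon)+2\bigr). \tag{7}$$

Theorem 2.1 needs these properties of $f$ only on a component of a level set. It also allows outlying curvatures at both ends of the spectrum to be removed from $\kappa$ at a logarithmic price. The only change to the algorithm of [23] is that $\nu$ is taken close to one, instead of the suggested value $10^{-3}$.

Expanding subspaces were introduced for line search methods by Siegel [20], and Gill and Leonard [5] combined them with lingering in a fixed subspace. Grapiglia, Yuan and Yuan [6] carried Eq. (3) over to equality constraints. We are not aware of a dimension bound independent of $k$ and $n$ for any of these algorithms.

The order $\sqrt\kappa\log(1/\varepsilon)$ is known for methods that minimize $f$ exactly over suitable subspaces. This goes back to Nemirovsky and Yudin [16]; see also Narkiss and Zibulevsky [15], Karimi and Vavasis [10], Drori and Taylor [4], and Kuruzov, Dorofeev and Gasnikov [11]. Our Lemma 2.3 starts from the orthogonality argument of [16]. Inexact subspace minimization is studied in [12], and an accelerated method that tolerates relative gradient errors of order $\kappa^{-1/2}$ is given in [22].

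For quadratic functions, conjugate gradient bounds in terms of outlying eigenvalues and determinants are due to Axelsson and Lindskog [1] and Kaporin [9]. For other functions, Doikov and Rodomanov [3] exploit large eigenvalues through a known curvature matrix, and Liu et al. [13] do so by computing eigenvectors of a Lipschitz Hessian. In Theorem 2.1 no second derivatives are needed, and the algorithm knows only an upper bound on $\kappa$.

The dimension bound is proved in Sect. 2. In Sect. 3 we count the iterations of a BFGS version when the Hessian is Lipschitz continuous. In Sect. 4 we give a matching lower bound and two examples on the role of $\nu$.

## 2 Dimension of the subspace of trial steps

We make the following assumption throughout this section.

**Assumption 2.1** *For some index $k_0$, all iterates $x_k$ with $k\ge k_0$ lie in one connected component $\Omega$ of $\{x: f(x)\le f(x_{k_0})\}$, and $\Omega$ is compact and convex. There are symmetric matrices $A_-$ and $A_+$, with eigenvalues in $[\mu,L]\subset(0,\infty)$, such that*

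$$\tfrac12s^TA_-s\le f(x+s)-f(x)-\nabla f(x)^Ts\le\tfrac12s^TA_+s\qquad(x,\ x+s\in\Omega). \tag{8}$$

A $\mu$-strongly convex function with $L$-Lipschitz gradient satisfies it with $k_0=1$, $A_-=\mu I$ and $A_+=LI$. We write $\kappa=L/\mu$, $f^*=\min_\Omega f$ and $E_k=f(x_k)-f^*$. The sequence $E_k$ is nonincreasing.

Choose any cut-off values $\mu\le\mu_0\le L_0\le L$, and let $\kappa_0=L_0/\mu_0$. With $\log^+=\max\{\log,0\}$, the outlying eigenvalues are measured by

$$P=\sum_{i=1}^n\log_2^+\frac{\lambda_i(A_+)}{L_0},\qquad Q=\sum_{i=1}^n\log_2^+\frac{\mu_0}{\lambda_i(A_-)}. \tag{9}$$

For $0<\varepsilon\le1$, define

$$R_0=\sqrt{\kappa_0}\,\bigl(Q+\log_4(1/\varepsilon)+2\bigr),\qquad R(\varepsilon)=R_0+\frac{P}{\log_2(2+P/R_0)}. \tag{10}$$

In this section the acceptance parameter satisfies

$$1-\nu^2\le\frac1{17\kappa}. \tag{11}$$

Raising the eigenvalues of $A_+$ below $L_0$ to $L_0$, and lowering those of $A_-$ above $\mu_0$ to $\mu_0$, preserves Eqs. (8) and (9). In the proofs we therefore suppose that $A_+\succeq L_0I$ and $A_-\preceq\mu_0I$. For a subspace $V$ with orthonormal basis matrix $Z$, put

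$$D_+(V)=\det(Z^TA_+Z/L_0),\qquad D_-(V)=\det(Z^TA_-Z/\mu_0),$$

and let $D_\pm(\{0\})=1$.

**Lemma 2.1** *If $U\subset V$ are subspaces, then*

$$1\le D_+(U)\le D_+(V)\le2^P,\qquad 1\ge D_-(U)\ge D_-(V)\ge2^{-Q}. \tag{12}$$

*If $v\in V$ has the component $v_\perp\neq0$ orthogonal to $U$, then*

$$\frac{D_-(V)}{D_-(U)}\le\frac{v^TA_-v}{\mu_0\|v_\perp\|^2}. \tag{13}$$

*Proof* The ratio $D_-(V)/D_-(U)$ is the determinant of a Schur complement. Its quadratic form on $V\cap U^\perp$ is

$$w\mapsto\min_{u\in U}(w+u)^TA_-(w+u)/\mu_0 .$$

The eigenvalues of this form lie in $(0,1]$. Hence the determinant is at most the least eigenvalue, which gives Eq. (13). The corresponding form for $A_+/L_0$ has no eigenvalue below one. Applying these facts to $\{0\}\subset U\subset V\subset\Re^n$ gives Eq. (12). □

Let $z_1,z_2,\dots$ be the basis vectors in the order in which they are created, and let $V_j=\mathrm{Span}\{z_1,\dots,z_j\}$. For $j>r_{k_0}$, let $\xi_j$ be the iterate whose gradient produced $z_j$. Then $\xi_j\in\Omega\cap(x_1+V_{j-1})$, and Eqs. (6) and (11) give

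$$\nabla f(\xi_j)=u_j+\rho_jz_j,\quad u_j\in V_{j-1},\quad \rho_j>0,\quad \|u_j\|^2\le\frac{1-\nu^2}{\nu^2}\rho_j^2\le\frac{\rho_j^2}{16\kappa}. \tag{14}$$

For a subspace $V\supset S_{k_0}$, let $F(V)$ be the minimum of $f$ on $\Omega\cap(x_1+V)$. Finally, put

$$d_j=L_0\frac{D_+(V_j)}{D_+(V_{j-1})}=\min_{v\in z_j+V_{j-1}}v^TA_+v\in[L_0,L],\qquad \varphi_j=f(\xi_j)-\frac{\rho_j^2}{32d_j}.$$

The next lemma shows that each new basis vector lowers $F$, whatever steps the algorithm takes afterwards. This is why the matrices $\bar B_k$ play no part.

**Lemma 2.2** *For $j>r_{k_0}$ we have*

$$f(x)\ge\varphi_j+\rho_jz_j^T(x-x_1)\qquad(x\in\Omega), \tag{15}$$

$$F(V_j)+\frac{\rho_j^2}{4d_j}\le\varphi_j\le F(V_{j-1}). \tag{16}$$

*Proof* By Eq. (14),

$$u_j^T(x-\xi_j)+\frac\mu2\|x-\xi_j\|^2\ge-\frac{\|u_j\|^2}{2\mu}\ge-\frac{\rho_j^2}{32L}\ge-\frac{\rho_j^2}{32d_j}.$$

Since $z_j^T(\xi_j-x_1)=0$, the lower bound in Eq. (8) gives Eq. (15). Restricting $x$ to $x_1+V_{j-1}$ gives the second inequality in Eq. (16).

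Let $v\in z_j+V_{j-1}$ satisfy $v^TA_+v=d_j$. Then $\|v\|^2\le d_j/\mu\le\kappa$, so $|u_j^Tv|\le\rho_j/4$ and $\nabla f(\xi_j)^Tv\ge3\rho_j/4$. Put $s=-3\rho_jv/(4d_j)$. If $0<\alpha\le1$ and $\xi_j+\alpha s\in\Omega$, then Eq. (8) gives

$$f(\xi_j+\alpha s)\le f(\xi_j)-\Bigl(\alpha-\frac{\alpha^2}2\Bigr)\frac{9\rho_j^2}{16d_j}<f(\xi_j).$$

Consider the largest $\alpha\le1$ with $\xi_j+\alpha s\in\Omega$. It is positive, because $s$ is a descent direction and $\Omega$ is a component of the level set. It cannot be below one, by the strict inequality above and continuity. Hence $F(V_j)\le f(\xi_j)-9\rho_j^2/(32d_j)$, which is the first inequality in Eq. (16). □

We now compare successive reductions of $F$. Over a long enough block of basis vectors, either the reduction shrinks by a factor of four, or $D_-$ falls by enough to pay for the difference.

**Lemma 2.3** *Let $U=V_i$ and $U'=V_l$ with $r_{k_0}\le i<l$, and let $U''\supset U'$ be any subspace. Let $\Gamma\ge1$, and suppose that $m\ge13\sqrt{\Gamma\kappa_0}$ of the indices $j\in(i,l]$ satisfy $d_j\le\Gamma L_0$. Then $\delta=F(U)-F(U')$ and $\delta'=F(U')-F(U'')$ satisfy*

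$$\delta'\le\frac\delta4\cdot\frac{D_-(U)}{D_-(U'')}. \tag{17}$$

*Proof* We have $\delta>0$ by Eq. (16), and by Eq. (12) we may assume that $\delta'>\delta/4$. Let $w$ and $w''$ attain $F(U)$ and $F(U'')$, and put $v=w-w''\in U''$. The optimality of $w''$ implies $\nabla f(w'')^Tv\ge0$. Thus Eq. (8) gives

$$v^TA_-v\le2(\delta+\delta')\le10\delta'.$$

For $j\in(i,l]$ we have $z_j^T(w-x_1)=0$. Hence Eqs. (15) and (16) give

$$\rho_jz_j^Tv=-\rho_jz_j^T(w''-x_1)\ge\varphi_j-F(U'')\ge\delta'.$$

Let $\sum'$ denote summation over the $m$ indices with $d_j\le\Gamma L_0$. From Eq. (16) we get $\sum'\rho_j^2\le4\Gamma L_0\delta$. The corresponding vectors $z_j$ are orthonormal and orthogonal to $U$, so the Cauchy–Schwarz inequality yields

$$\|v_\perp\|^2\ge\delta'^2\sum{}'\rho_j^{-2}\ge\frac{m^2\delta'^2}{4\Gamma L_0\delta}.$$

Now Eq. (13) shows that

$$\frac{D_-(U'')}{D_-(U)}\le\frac{40\Gamma\kappa_0\delta}{m^2\delta'}\le\frac{\delta}{4\delta'}.\qquad\square$$

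These lemmas give our main result.

**Theorem 2.1** *Apply Algorithm 1 with any symmetric matrices $\bar B_k$. Suppose that Assumption 2.1 and Eq. (11) hold, and let $0<\varepsilon\le1$. If $k\ge k_0$ and $E_k\ge\varepsilon E_{k_0}$, then the trial steps $s_1,\dots,s_k$ all lie in the span $S_k$ of $r_k$ of the computed gradients, where*

$$r_k\le r_{k_0}+20R(\varepsilon). \tag{18}$$

*This holds for every choice of the cut-off values $\mu_0$ and $L_0$.*

*Proof* The subspaces are nested and spanned by the accepted gradients, so only Eq. (18) needs proof. We may assume that $r=r_k>r_{k_0}$, and then $E_{k_0}>0$ by Eq. (16). Set

$$\Gamma=2+P/R_0,\qquad m=\lceil13\sqrt{\Gamma\kappa_0}\rceil\le14\sqrt{\Gamma\kappa_0}.$$

Call $j$ regular if $d_j\le\Gamma L_0$. The numbers $d_j/L_0$ are at least one and their product is at most $2^P$. Hence at most $P/\log_2\Gamma$ indices are not regular.

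Starting from $r_{k_0}+1$, divide the indices below $r$ into as many consecutive blocks as possible, each containing $m$ regular indices. If there are $T\ge0$ blocks, then

$$r-r_{k_0}\le\frac P{\log_2\Gamma}+m(T+1). \tag{19}$$

Let $U_0=S_{k_0}$, let $U_t$ be the subspace at the end of block $t$, and let $U_{T+1}=\Re^n$. Put $\delta_t=F(U_{t-1})-F(U_t)$, so that $\delta_1\le E_{k_0}$. We apply Lemma 2.3 to $U_{t-1}\subset U_t\subset U_{t+1}$ for $t=1,\dots,T$. The determinants telescope, and Eq. (12) gives

$$F(U_T)-f^*=\delta_{T+1}\le\frac{\delta_1}{4^T}\,\frac{D_-(U_0)D_-(U_1)}{D_-(U_T)D_-(U_{T+1})}\le4^{Q-T}E_{k_0}.$$

By Eq. (16), $\rho_r^2/(32d_r)\le(\varphi_r-f^*)/8$ and $\varphi_r\le F(V_{r-1})\le F(U_T)$. Therefore

$$\varepsilon E_{k_0}\le E_k\le f(\xi_r)-f^*\le\tfrac98(\varphi_r-f^*)\le\tfrac98\,4^{Q-T}E_{k_0}.$$

It follows that $T+1\le R_0/\sqrt{\kappa_0}$, and so $m(T+1)\le14\sqrt\Gamma R_0$. Since $\Gamma\ge2$ and $\log_2\Gamma\le1.1\sqrt\Gamma$, we have

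$$\sqrt\Gamma R_0=\frac{2R_0+P}{\sqrt\Gamma}\le\sqrt2R_0+\frac{1.1P}{\log_2\Gamma}.$$

Substitution in Eq. (19) completes the proof. □

Three cases with $k_0=1$ illustrate the bound.

- The choice $\mu_0=\mu$, $L_0=L$ gives Eq. (7).
- If $A_+$ has $p$ eigenvalues above $L_0$ and $A_-$ has $q$ eigenvalues below $\mu_0$, then $r_k=O\bigl(p\log\kappa+\sqrt{\kappa_0}\,(q\log\kappa+\log(2/\varepsilon))\bigr)$.
- If the $i$th largest eigenvalue of $A_+$ is at most $\max\{\mu,L/i\}$, take $\mu_0=\mu$ and $L_0=L\kappa^{-1/3}$. Then $P\le\kappa^{1/3}/\ln2$, and $r_k=O(\kappa^{1/3}\log(2/\varepsilon))$.

## 3 The BFGS algorithm

Theorem 2.1 does not say how long the algorithm lingers in each subspace. We answer this question for the BFGS formula.

Throughout this section, $f$ is twice continuously differentiable with $\mu I\preceq\nabla^2f\preceq LI$ on $\Re^n$, and $x^*$ is its minimizer. We assume that $0<\mu\le\sigma\le L$, which can be arranged by widening the interval $[\mu,L]$.

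**Algorithm 2 (The Subspace BFGS Trust Region Algorithm)**

*Steps 1–4.* As in Algorithm 1, with Eq. (4) solved exactly.

*Step 5.* Whether or not the step was accepted, let $s=Z_{k+1}^Ts_k$ and $y=Z_{k+1}^T(\nabla f(x_k+s_k)-g_k)$, and set

$$\bar B_{k+1}=\tilde B_k-\frac{\tilde B_kss^T\tilde B_k}{s^T\tilde B_ks}+\frac{yy^T}{s^Ty}. \tag{20}$$

Increase $k$ by one and return to Step 2.

The letter $C$ denotes positive constants that depend only on $\tau_1,\tau_2,c_1,c_2,c_3$. We write $\|v\|_W^2=v^TWv$ and

$$\ell=\ln\frac{2\kappa}{1-\nu^2},\qquad J=\Bigl|\ln\bigl(\Delta_1\sqrt{\mu/E_1}\bigr)\Bigr|.$$

All the matrices $\bar B_k$ are positive definite. By the optimality conditions for Eq. (4) (see Moré and Sorensen [14]), there is $\lambda_k\ge0$ such that

$$(\bar B_k+\lambda_kI)\bar s_k=-\bar g_k,\quad \lambda_k(\Delta_k-\|s_k\|)=0,\quad \mathrm{Pred}_k=\tfrac12\bar s_k^T\bar B_k\bar s_k+\lambda_k\|s_k\|^2. \tag{21}$$

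Step 4 and the bounds on the Hessian give

$$(1-\nu^2)\|g_k\|^2\le\|\bar g_k\|^2\le\|g_k\|^2,\qquad 2\mu E_k\le\|g_k\|^2\le2LE_k. \tag{22}$$

We begin with a crude global estimate, based on the trace argument of Powell [17].

**Lemma 3.1** *If $0<\varepsilon\le1$ and $E_N\ge\varepsilon E_1$, then $N\le C\kappa\,(r_N\ell+\ln(1/\varepsilon))+CJ$.*

*Proof* Let $\gamma_k=f(x_k)-\min_{x_1+S_k}f$. Then $2\mu\gamma_k\le\|\bar g_k\|^2\le2L\gamma_k$, so Eq. (22) gives $e^{-\ell}E_k\le\gamma_k\le E_k$. Thus $\ln\gamma_k$ can increase only when the subspace expands, and then by at most $\ell$. Consequently

$$\mathcal V\equiv\sum_{k<N}|\ln(\gamma_{k+1}/\gamma_k)|\le\ln(1/\varepsilon)+2r_N\ell. \tag{23}$$

Put $\beta_k=\|\bar B_k\bar s_k\|^2/\bar s_k^T\bar B_k\bar s_k$. Taking traces in Eq. (20) and using $\|y\|^2\le Ls^Ty$, we obtain $\sum_{k<N}\beta_k\le\sigma r_N+LN\le2LN$. Define

$$a_1=\min\{\ln c_3,-\ln c_2\},\quad a_2=\max\{\ln c_3,-\ln c_1\},\quad a=\frac{a_1}{2(a_1+a_2)},\quad\Lambda=\frac{2L}a.$$

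Call $k<N$ exceptional if $\beta_k>\Lambda$. There are at most $aN$ such indices.

Let $k$ be not exceptional. By Eq. (21), one of $\|\bar B_k\bar s_k\|$ and $\lambda_k\|s_k\|$ is at least $\|\bar g_k\|/2$. Hence

$$\mathrm{Pred}_k\ge\min\{\|\bar g_k\|^2/(8\Lambda),\ \|\bar g_k\|\Delta_k/2\}. \tag{24}$$

Put $\vartheta_k=(1-\tau_2)\sqrt{2\mu\gamma_k}/(2\Lambda)$. If $\Delta_k\le\vartheta_k$, then $\|\bar B_k\bar s_k\|\le\beta_k\|s_k\|<\|\bar g_k\|/2$. It follows that $\|s_k\|=\Delta_k$ and $\mathrm{Pred}_k\ge\|\bar g_k\|\Delta_k/2$. Since $\mathrm{Pred}_k-\mathrm{Ared}_k\le L\Delta_k^2/2$, we get $\eta_k>\tau_2$, and the radius is enlarged.

Call a non-exceptional index productive if $\eta_k\ge\tau_1$ and $\Delta_k\ge c_1\vartheta_k/c_3$. By Eq. (24), such an iteration reduces $f$ by at least $\gamma_k/(C\kappa)$. Their number therefore satisfies $n_p\le r_N+C\kappa\mathcal V$.

Let $n_o$ count the indices that are neither exceptional nor productive. For each of them, either $\Delta_k<c_1\vartheta_k/c_3$ and the radius is enlarged, or $\Delta_k>\vartheta_k$ and the radius is reduced. In both cases the change of radius lowers $|\ln(\Delta/(c_1\vartheta_k))|$ by at least $a_1$. Any other change of radius raises this quantity by at most $a_2$. The changes of $\vartheta_k$ contribute at most $\mathcal V/2$ in total, and the initial value is at most $J+C\ell$. Thus

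$$a_1n_o\le J+C\ell+\mathcal V/2+a_2(aN+n_p).$$

By the choice of $a$,

$$N-1\le aN+n_p+n_o\le N/2+C(n_p+\mathcal V+\ell+J).$$

The lemma now follows from Eq. (23). □

For a sharper estimate we use a potential function, as Byrd and Nocedal [2] and Rodomanov and Nesterov [19] do. Bordering $\bar B_k$ in Step 4 ignores the coupling between old and new directions, and can create a large error in the model. We therefore need a potential that grows only logarithmically. For positive definite matrices of order $r$, we take twice the S-divergence of Sra [21],

$$\Phi(B,H)=\ln\frac{\det(B+H)^2}{4^r\det B\,\det H}.$$

It is nonnegative, being the sum of $\ln((1+\lambda)^2/(4\lambda))$ over the eigenvalues $\lambda$ of $H^{-1}B$.

**Lemma 3.2** *Let $B$ and $H$ be positive definite and $W=B+H$. Let $s\neq0$ and $y=Gs$, where $G$ is symmetric and $\alpha_1H\preceq G\preceq\alpha_2H$ with $\alpha_1>0$. Let $B_+$ be the BFGS update of $B$, and put $t=\|(B-H)s\|_{W^{-1}}^2/\|s\|_W^2$. Then $t<1$ and*

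$$\Phi(B_+,H)-\Phi(B,H)\le\ln\frac{(1+\alpha_2)^2(1-t)}{4\alpha_1},\qquad (B_++H)^{-1}\preceq\frac4{1-t}W^{-1}. \tag{25}$$

*Proof* Let $b=s^TBs$, $h=s^THs$ and $p=s^TBW^{-1}Hs$. The matrix $BW^{-1}H=(B^{-1}+H^{-1})^{-1}$ is positive definite, and

$$(B-H)W^{-1}(B-H)=W-4BW^{-1}H.$$

Hence $4p=(1-t)(b+h)$ and $t<1$. The Cauchy–Schwarz inequality gives

$$|b-h|\le\sqrt t\,(b+h), \tag{26}$$

that is, $4bh\ge(1-t)(b+h)^2$. It follows that $p^2\le(1-t)bh/4$ and $p/b\ge(1-t)/4$.

Let $W'=W-Bss^TB/b$. The matrix $W^{-1/2}W'W^{-1/2}$ has one eigenvalue $p/b<1$, and its other eigenvalues equal one. Thus $B_++H\succeq W'\succeq(p/b)W$, which proves the second part of Eq. (25).

Since $W'\succeq H$ and $y^TH^{-1}y\le\alpha_2s^Ty$, we also have

$$\det(B_++H)\le(1+\alpha_2)\det W'=(1+\alpha_2)(p/b)\det W.$$

Finally, $\det B_+=(s^Ty/b)\det B\ge(\alpha_1h/b)\det B$. So $\Phi$ increases by at most $\ln((1+\alpha_2)^2p^2/(\alpha_1bh))$, which proves the first part. □

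**Lemma 3.3** *There is $\delta\in(0,1/40]$, depending only on $\tau_1,\tau_2,c_1,c_2,c_3$, with the following property. Let $\mu I\preceq H\preceq2LI$, and let $N_w$ be the number of indices $k<N$ for which*

$$(1-\delta)H\preceq\nabla^2f(x)\preceq H \tag{27}$$

*fails somewhere on the segment $[x_k,x_k+s_k]$. Put $Y=r_N+N_w$. If $0<\varepsilon\le1$ and $E_N\ge\varepsilon E_1$, then*

$$N\le C\bigl(Y(\ell+\ln Y)+\ln(1/\varepsilon)+J\bigr).$$

*Proof* Let $\omega=(1-\tau_2)/40$ and $\delta\le\omega$. The constants below do not depend on $\delta$. Put

$$H_k=Z_k^THZ_k,\quad W_k=\bar B_k+H_k,\quad\Phi_k=\Phi(\bar B_k,H_k),\quad\Psi_k=\Phi_k+\ln\|\bar g_k\|^2_{W_k^{-1}},$$

and $\ell'=\ell+\ln N$. By Eq. (20), $\|\bar B_k\|\le Lk$, so $\mu I\preceq W_k\preceq3LN\,I$ for $k\le N$. Then Eq. (22) gives

$$|\Psi_k-\Phi_k-\ln E_k|\le\ell'. \tag{28}$$

Bordering multiplies $\det W_k$ by at most $3L$, and each of $\det\bar B_k$ and $\det H_k$ by at least $\mu$. Lemma 3.2 applies to every update with $\alpha_1=1/(2\kappa)$ and $\alpha_2=\kappa$, where $G$ is the reduced mean Hessian along the step. Therefore $\Phi_1\le C\ell$, and at every iteration

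$$\Phi_{k+1}-\Phi_k\le C\ell,\qquad\Psi_{k+1}-\Psi_k\le C\ell'. \tag{29}$$

Call an iteration ordinary if the subspace does not expand and Eq. (27) holds along the step. At most $Y$ iterations are not ordinary. At an ordinary one, Lemma 3.2 applies with $\alpha_1=1-\delta$ and $\alpha_2=1$. We use its notation $b,h,t,G$, and put $q=\|\bar g_{k+1}\|_{W_k^{-1}}/\|\bar g_k\|_{W_k^{-1}}$. Then

$$\Phi_{k+1}-\Phi_k\le\ln\frac{1-t}{1-\delta}\le2\delta-t,\qquad\Psi_{k+1}-\Psi_k\le\ln\frac{4q^2}{1-\delta}. \tag{30}$$

We first show that $q\le5$, so that $\Psi_{k+1}-\Psi_k\le5$. A rejected step has $q=1$. An accepted step reduces $f$, so $(1-\delta)h/2\le-\bar g_k^T\bar s_k$. Also $b\le-\bar g_k^T\bar s_k$ by Eq. (21). Hence $b+h\le-4\bar g_k^T\bar s_k$, which implies $\sqrt{b+h}\le4\|\bar g_k\|_{W_k^{-1}}$. As $\bar g_{k+1}=\bar g_k+y$ and $\|y\|_{W_k^{-1}}\le\sqrt h$, we get $q\le5$.

Suppose now that $t\le\omega^2$. We have $\mathrm{Pred}_k-\mathrm{Ared}_k\le(h-b)/2$ and $\mathrm{Pred}_k\ge b/2$. So Eq. (26) gives $1-\eta_k\le2\omega/(1-\omega)<1-\tau_2$. The step is accepted and the radius is not reduced. If $\lambda_k>0$, the radius is enlarged. If $\lambda_k=0$, then $\bar g_{k+1}=(G-H_k)\bar s_k+(H_k-\bar B_k)\bar s_k$, and

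$$\|\bar g_{k+1}\|_{W_k^{-1}}\le(\delta+\omega)\sqrt{b+h},\qquad\|\bar g_k\|_{W_k^{-1}}\ge\frac b{\sqrt{b+h}}\ge\frac{1-\omega}2\sqrt{b+h}.$$

In that case $q\le4/39$, and Eq. (30) gives $\Psi_{k+1}-\Psi_k\le-3$.

Among the ordinary iterations, let $n_1$ have $t>\omega^2$. Of the rest, let $n_2$ have $\lambda_k>0$ and $n_3$ have $\lambda_k=0$. The radius is enlarged only after an accepted step of length at least $0.8\Delta_k$, and accepted steps have length at most $2\sqrt{2E_1/\mu}$. Thus

$$\Delta_k\le\max\{\Delta_1,\ C\sqrt{E_1/\mu}\}. \tag{31}$$

We sum the changes of $\Phi_k$, $\ln\Delta_k$ and $\Psi_k$ in turn. Using $\Phi_N\ge0$ and Eqs. (28)–(31), we obtain

$$\begin{aligned}\omega^2n_1&\le2\delta N+CY\ell,\\ n_2\ln c_3&\le(n_1+Y)\ln(1/c_1)+J+C,\\ 3n_3&\le5(n_1+n_2)+CY\ell'+\ln(1/\varepsilon).\end{aligned}$$

Since $N\le1+Y+n_1+n_2+n_3$, it follows that

$$N\le C_1\delta N+C(Y\ell'+\ln(1/\varepsilon)+J),$$

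where $C_1$ is independent of $\delta$. Choose $\delta=\min\{\omega,1/(2C_1)\}$ and absorb the first term. The term $\ln N$ in $\ell'$ is then removed by the inequality $u\ln N\le N/2+u\ln(2u)$, which holds for all $u>0$. □

**Theorem 3.1** *In addition to the assumptions of this section, suppose that $\nabla^2f$ is Lipschitz continuous with constant $M$, and that $1-\nu^2\le1/(68\kappa)$. Let $R_*(\varepsilon)$ be given by Eqs. (9) and (10) with $A_-=A_+=\nabla^2f(x^*)$ and any cut-off values. There is $c>0$, depending only on $\tau_1,\tau_2,c_1,c_2,c_3$, such that the following holds. Put*

$$N_0=\begin{cases}J,&\text{if }M^2E_1\le c\mu^3,\\ J+\kappa^{3/2}\,\ell\,\ln\bigl(2M^2E_1/(c\mu^3)\bigr),&\text{otherwise.}\end{cases}$$

*If $0<\varepsilon\le1$ and Algorithm 2 has $E_N\ge\varepsilon E_1$, then*

$$N\le CX(\ell+\ln X),\qquad X=N_0+R_*(\varepsilon). \tag{32}$$

*Proof* Let $H_*=\nabla^2f(x^*)$ and $H=H_*+\frac12\delta\mu I$. On the ball of radius $\delta\mu/(2M)$ about $x^*$, both Eq. (27) and $\frac12H_*\preceq\nabla^2f\preceq2H_*$ hold. Put

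$$\varrho=\frac{\delta\mu}{2M(1+2.5c_3)},\qquad\varepsilon_0=\frac{\mu\varrho^2}{2E_1}=\frac{c\mu^3}{M^2E_1},$$

which defines $c$. Both numbers are infinite if $M=0$.

If $E_k>\varepsilon_0E_1$, then Eq. (7) and Lemma 3.1 give $k\le CN_0$. Hence the first index $k_0$ with $E_{k_0}\le\varepsilon_0E_1$ satisfies $k_0\le1+CN_0$. We may assume that $N>k_0$.

The level set of $x_{k_0}$ lies within distance $\varrho$ of $x^*$. Apply Theorem 2.1 on this set with $A_-=\frac12H_*$, $A_+=2H_*$, and the cut-off values $\mu_0/2$ and $2L_0$. The condition number becomes $4\kappa$, so Eq. (11) holds. The numbers $P$ and $Q$ are unchanged and $R_0$ is doubled, so $R(\varepsilon)$ is at most doubled. Therefore $r_N\le k_0+40R_*(\varepsilon)$.

It remains to bound $N_w$, which is zero if $M=0$. If Eq. (27) fails along a step with $k\ge k_0$, then $\Delta_k\ge\|s_k\|>2.5c_3\varrho$. Such a step leaves the level set, so the radius is multiplied by at most $c_2$. An enlargement with $k\ge k_0$ requires $0.8\Delta_k\le2\varrho$, so it never produces a radius above $2.5c_3\varrho$. By Eq. (31),

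$$N_w\le k_0+C\bigl(1+\ln^+(\Delta_{k_0}/\varrho)\bigr)\le C(1+N_0).$$

Since $\ln(1/\varepsilon)\le2R_*(\varepsilon)$, Lemma 3.3 gives Eq. (32). □

For $1-\nu^2=1/(68\kappa)$, the factor $\ell+\ln X$ is $O(\ln(\kappa X))$. The number $N_0$ depends on neither $n$ nor $\varepsilon$, and one may always take $R_*(\varepsilon)=\sqrt\kappa\,(\log_4(1/\varepsilon)+2)$. By comparison, the global bounds of Jin, Jiang and Mokhtari [8] for line search BFGS contain either $\kappa\log(1/\varepsilon)$ or a term proportional to $n$. For a distant starting point and low accuracy, however, the term $\kappa^{3/2}$ in $N_0$ can make Eq. (32) the weaker estimate.

## 4 Lower bounds and examples

### 4.1 Optimality of the dimension bound

Call $S$ a *gradient subspace* if it is built from $\{0\}$ by repeatedly adjoining a gradient evaluated at a point of $x_1$ plus the current subspace. Every $S_k$ is of this kind, whatever the value of $\nu$. The next theorem shows that no rule for building such subspaces improves Eq. (18) by more than a constant factor in the worst case. Weights at Chebyshev points are a classical device for conjugate gradient lower bounds; see Greenbaum [7].

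**Theorem 4.1** *Let $\kappa_0=L_0/\mu_0\ge4$, $P\ge0$, $Q\ge0$ and $0<\varepsilon\le1/16$. There are $n$, $x_1$ and a function $f(x)=\frac12x^TAx$, with $A$ positive definite, having two properties. First, the sums in Eq. (9) for $A_\pm=A$ are at most $P$ and $Q$. Second, every gradient subspace $S$ with $\min_{x_1+S}f<\varepsilon f(x_1)$ has $\dim S\ge R(\varepsilon)/36$.*

*Proof* Let $\Gamma\ge1$, and let $k$ be an integer with $1\le k\le\sqrt\Gamma R_0/18$. Put $L_1=\Gamma L_0$, $\kappa_1=\Gamma\kappa_0$ and $\mu=2^{-Q}\mu_0$. With $T_k$ the Chebyshev polynomial, let

$$\mathcal T(\lambda)=T_k\Bigl(\frac{L_1+\mu_0-2\lambda}{L_1-\mu_0}\Bigr).$$

Let $\mu_0=\lambda_0<\dots<\lambda_k=L_1$ be the points with $\mathcal T(\lambda_i)=(-1)^i$, and let $l_i$ be their Lagrange polynomials. Each $(-1)^il_i$ is strictly decreasing on $(-\infty,\mu_0]$. Hence the weights $\omega_i=(-1)^i(l_i(0)-l_i(\mu))$ are positive, and their sum is $G=\mathcal T(0)-\mathcal T(\mu)$. Take

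$$A=\mathrm{diag}(\mu,\lambda_0,\dots,\lambda_k),\qquad x_1=\bigl(\mu^{-1/2},\sqrt{\omega_0/\lambda_0},\dots,\sqrt{\omega_k/\lambda_k}\bigr)^T,$$

so that $2f(x_1)=1+G$.

By induction, a gradient subspace $S$ of dimension at most $k$ lies in $\mathrm{Span}\{Ax_1,\dots,A^kx_1\}$. So any $x\in x_1+S$ equals $\pi(A)x_1$, where $\deg\pi\le k$ and $\pi(0)=1$. Interpolation gives

$$1=\pi(\mu)+\sum_i(-1)^i\omega_i\pi(\lambda_i).$$

The Cauchy–Schwarz inequality now yields $1\le2f(x)(1+G)$, that is, $f(x)\ge f(x_1)/(1+G)^2$.

Let $t=k/\sqrt{\kappa_1}$ and $\theta=2\,\mathrm{artanh}(\kappa_1^{-1/2})\le2.2/\sqrt{\kappa_1}$. Since $\log_4(1/\varepsilon)\ge2$, we have $t\le(Q+\log_4(1/\varepsilon))/9$. As $\mathcal T$ is convex and decreasing on $[0,\mu_0]$,

$$G\le\mu|\mathcal T'(0)|=2^{-Q}\,t\sinh(k\theta)\le2^{-Q}e^{2.7t}\le\varepsilon^{-1/4}.$$

Hence $1+G\le\varepsilon^{-1/2}$ and $f(x)\ge\varepsilon f(x_1)$. Thus at least $k+1$ dimensions are needed.

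The sums in Eq. (9) are at most $k\log_2\Gamma$ and $Q$. Both of the choices

$$\Gamma=1,\quad k=\lfloor R_0/18\rfloor\qquad\text{and}\qquad\Gamma=(2+P/R_0)^2,\quad k=\Bigl\lfloor\frac P{18\log_2(2+P/R_0)}\Bigr\rfloor$$

satisfy $k\le\sqrt\Gamma R_0/18$ and $k\log_2\Gamma\le P$. For the larger $k$ we have $k+1>R(\varepsilon)/36$. If that $k$ is zero, the function $\mu_0x^2/2$ of one variable suffices. □

### 4.2 The role of the acceptance parameter

For arbitrary model matrices, the order $1/\kappa$ in Eq. (11) is the exact threshold for the existence of a dimension bound.

**Theorem 4.2** *Let $1-\nu^2>10/\kappa$ and $n\ge2$. There is a $\mu$-strongly convex function on $\Re^n$ with $L$-Lipschitz gradient, where $L/\mu=\kappa$, and a run of Algorithm 1 such that $r_n=n$ and $E_n\ge E_1/2$. The run has $\tau_0=0$, positive definite matrices and exact subproblem solutions.*

*Proof* The hypothesis forces $\kappa>10$, so $a=(\kappa-1)^{-1/2}<1/3$. Let $v_1=e_1$ and $v_j=e_j-ae_{j-1}$ for $2\le j\le n$, where the $e_j$ are the coordinate vectors. With $\mathcal C$ the convex hull of the $v_j$, define

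$$f(x)=\frac{a^2}2\|x\|^2+\max_{v\in\mathcal C}\Bigl(v^Tx-\frac12\|v\|^2\Bigr).$$

The second term is convex, and its gradient is the projection of $x$ onto $\mathcal C$. So we may take $\mu=a^2$ and $L=1+a^2$. Also $f^*\le f(0)\le0$.

Put $T=a+1+1/a$. Let $x_1=T_1e_1$ with $T_1\ge1$, and let $x_j=-T_je_{j-1}$ with $T_j\ge T$ for $j\ge2$. The projection of $x_j$ is $v_j$ if $i=j$ maximizes $(x_j-v_j)^Tv_i$. This is clear for $j=1$. For $j\ge2$, the value is $a(T_j-a)-1\ge a$ at $i=j$, it is $a$ at $i=j+1$, and it is nonpositive otherwise. Hence $g_1$ is a multiple of $e_1$, and for $j\ge2$

$$g_j=e_j-(a+a^2T_j)e_{j-1},\qquad f(x_j)=aT_j+\tfrac12(a^2T_j^2-1-a^2)>f(e_1)>0.$$

Note that $a+a^2T<3a$. Choose $T_2>\dots>T_n=T$ so close together that $a+a^2T_2<3a$ and $f(x_2)<2f(x_n)$. Then choose $T_1$ so that $f(x_2)<f(x_1)<2f(x_n)$. The function values decrease strictly, and $E_n/E_1\ge f(x_n)/f(x_1)>1/2$.

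Each $g_j$ passes the test (6), because $9a^2<10/\kappa<1-\nu^2$ and $\|g_j\|\ge1$. So $S_j=\mathrm{Span}\{e_1,\dots,e_j\}$, which contains $s_j=x_{j+1}-x_j$. Convexity gives $g_j^Ts_j<0$, and hence some positive definite $\bar B_j$ satisfies $\bar B_j\bar s_j=-\bar g_j$. For $j=1$ this defines $\sigma$. If $\Delta_1\ge c_1^{-n}\max_j\|s_j\|$, these steps solve Eq. (4) and are accepted. □

The matrices in this example do not come from a quasi-Newton formula. Our last example uses the DFP member of the Broyden family, and compares Eqs. (3) and (18) directly. It is built on the two-dimensional example of Powell [18].

**Theorem 4.3** *Let $K\ge32$, $n=\lfloor K/32\rfloor+2$ and $A=\mathrm{diag}(K,1,\dots,1)$. There are $x_1$, $\Delta_1$ and a smooth function with $\frac12A\preceq\nabla^2f\preceq2A$ such that Algorithm 1, with the DFP formula, $\sigma=K$ and exact subproblem solutions, behaves as follows.*

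*(a) If $\nu=0$, then $r_k=\dim\mathcal G_k=k$ and $E_k\ge E_1/2$ for all $k\le K/32$.*

*(b) If $1-\nu^2\le1/(68K)$, then $r_k\le101+20\log_2K$ whenever $E_k\ge E_1/2$.*

*Proof* Part (b) is Theorem 2.1 with $\mu=\mu_0=1/2$, $L_0=2$ and $L=2K$. These give $P=\log_2K$, $Q=0$ and $R_0=5$.

For part (a), first apply DFP with unit steps to $\frac12x^TAx$ in the plane of $e_1$ and $e_2$. In the variables $A^{1/2}x$, the Hessian is $I$ and $B_1=\mathrm{diag}(1,K)$. We start from $(K^{-1/2},1)^T$ in these variables. The update is

$$B_{k+1}=(I-uu^T)B_k(I-uu^T)+uu^T,\qquad u=s_k/\|s_k\|.$$

Thus $B_k=I+(\alpha_k-1)w_kw_k^T$, where the $w_k$ are unit vectors, $w_1=e_2$ and $w_{k+1}\perp s_k$. Moreover $x_{k+1}=(1-1/\alpha_k)(w_k^Tx_k)w_k$.

Let $t_k$ be the squared tangent of the angle between $w_k$ and $w_{k+1}$, and let $a_k=(w_k^Tx_k)^2$. Then $\alpha_1=K$, $t_1=1/K$, $a_1=1$, and

$$\alpha_{k+1}-1=\frac{\alpha_k-1}{1+t_k},\qquad t_{k+1}=\frac1{\alpha_{k+1}^2t_k},\qquad a_{k+1}=\frac{(1-1/\alpha_k)^2}{1+t_k}\,a_k.$$

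We have $t_k=K/\alpha_k^2$ for $k=1,2$, and $t_{k+2}=t_k\alpha_{k+1}^2/\alpha_{k+2}^2$. Since $\alpha_k$ decreases, induction gives $t_k\le K/\alpha_k^2$. As long as $\alpha_k\ge K/2$, it follows that $\alpha_{k+1}\ge\alpha_k-2$ and $a_{k+1}\ge(1-8/K)a_k$.

For $k\le K/32$ we therefore have $a_k\ge3/4$, and the function value is at least $8/11$ of its initial value. All the ratios $\eta_k$ are at least one, because $B_k\succeq I$. In particular, the iterates are distinct.

Now return to the original variables in $\Re^n$. Repeat these finitely many iterations with the $k$th gradient replaced by $Ax_k+\zeta e_{k+2}$, where $\zeta>0$. By induction $x_k\in\mathrm{Span}\{e_1,\dots,e_{k+1}\}$, so these gradients are linearly independent. As $\zeta\to0$, the new iterates tend to the old ones. Let $\psi$ be a fixed smooth function that equals one near the origin and has sufficiently small support, and set

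$$f(x)=\tfrac12x^TAx+\zeta\sum_{k\le K/32}\psi(x-x_k)\,e_{k+2}^T(x-x_k).$$

For small $\zeta$, this function has the prescribed gradients and satisfies $\frac12A\preceq\nabla^2f\preceq2A$. By continuity, $\eta_k>\tau_2$ for the steps between these iterates, and $E_k\ge E_1/2$. For large $\Delta_1$, all these steps are interior and accepted. By [23, Theorem 2.1 and Lemma 2.4], they are the steps of Algorithm 1 with $\nu=0$. □

## 5 Conclusions

For smooth strongly convex functions, an acceptance parameter with $1-\nu^2\le1/(17\kappa)$ confines the trial steps of the subspace algorithm to at most $1+20R(\varepsilon)$ dimensions until relative accuracy $\varepsilon$ is reached. This holds for every updating formula. For $\kappa_0\ge4$ and $\varepsilon\le1/16$, the bound is optimal among gradient subspaces up to an absolute constant. The span of all gradients in the full space method can be exponentially larger. For Algorithm 2 and a Lipschitz Hessian, the number of iterations is at most $N_0+R_*(\varepsilon)$ times a logarithmic factor.

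Unlike Eq. (3), the dimension bound requires strong convexity on the region that contains the iterates, and it does not preserve the iterates of the full space method. We have not determined whether Eq. (11) can be relaxed for a particular formula such as BFGS or SR1, or whether the factor $\kappa^{3/2}$ in $N_0$ is necessary. The analysis assumes exact arithmetic, and the practical effect of taking $\nu$ close to one remains to be tested.
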